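\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\sopt}{\sigma_{\mathsf{opt}}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\NN}{\mathsf{NN}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Dr}{\mathcal{D}}

\title{A $(3+\eps)$-Approximation for Fault-Tolerant $k$-Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fault-tolerant $k$-median clustering, one selects $k$ centers from a set $P$ of points in a metric space, and every point of $P$ pays the distance to its $\ell$th nearest center. Kumar and Raichel approximate the minimum total payment by choosing $\lfloor k/\ell\rfloor$ points and opening the $\ell$ nearest neighbors of each. Their ratio is $1+4c$, where $c$ is the ratio available for ordinary $k$-median. This gave $12$ in 2013 and gives about $7.94$ today. We show how to choose the $\lfloor k/\ell\rfloor$ points in randomized polynomial time so that the ratio is $3+\eps$, for all $k$ and $\ell$ and any fixed $\eps>0$. We also show that no way of choosing these points can guarantee a ratio below $3$.
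\end{abstract}

\section{Introduction}

The $k$-median problem asks for $k$ centers that minimize the total distance from the input points to their nearest centers. Its first constant factor approximation in general metrics is due to Charikar et al.\ \cite{cgts}. Later milestones are the ratios $3+\eps$ of Arya et al.\ \cite{arya}, $1+\sqrt3+\eps$ of Li and Svensson \cite{ls}, and $2+\eps$ of Cohen-Addad et al.\ \cite{cglss}. Byrka et al.\ \cite{b1} gave another $(2+\eps)$-approximation, by iterative randomized rounding. Building on their method, a recent preprint of OpenAI \cite{oai} obtains $1+2/e+\eps$.

\paragraph{Fault-Tolerance.}
If up to $\ell-1$ centers may fail, a point must be prepared to travel to its $\ell$th nearest center. We minimize the sum of these distances. Mendel and Naor \cite{mn} gave a polylogarithmic approximation for this objective, and Kumar and Raichel \cite{kr} obtained a constant. Their algorithm computes a $c$-approximate $m$-median solution, where $m=\lfloor k/\ell\rfloor$, and \emph{reinforces} it by opening the $\ell$ nearest neighbors of each of its points. They prove a ratio of $1+4c$. This is $9+\eps$ with \cite{cglss}, and $5+8/e+\eps\approx 7.94$ with \cite{oai}. We know of no better bound in the literature.

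For the maximum of the same distances, Khuller et al.\ \cite{kps} gave a $3$-approximation. In another problem that is also called fault-tolerant $k$-median, a point pays for all of its $\ell$ nearest centers. That problem was studied by Swamy and Shmoys \cite{ss} and by Hajiaghayi et al.\ \cite{hhlls}. The latter paper also handles the distance to the $\ell$th nearest center, but with opening costs in place of a bound on the number of centers.

\paragraph{Our Contribution.}
Our main result is a $(3+\eps)$-approximation for the problem of Kumar and Raichel (Theorem~\ref{thm:main}). It keeps their reinforcement step and changes how the $m$ points are chosen. Our second result is that $3$ is the best ratio any such choice can guarantee (Theorem~\ref{thm:tight}). This is a limit of reinforcement, and not a hardness result for the problem.

We round a linear program whose value is at most the fault-tolerant optimum. The rounding framework and its basic potential function come from Byrka et al.\ \cite{b1}. The use of tokens, split moves and a small bias to control the number of open points comes from their follow-up paper \cite{b2}. We remove a constant surplus by a variant of the argument of Li and Svensson \cite{ls}. We prove all the versions that we need.

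Adapting these tools directly gives a ratio of $4+\eps$. The loss above $3$ arises when a point $p$ is served by a point $q$ whose $\ell$th nearest neighbor is much farther away than $p$ is. The main new idea is to make $q$ pay for this. Each $q$ has fewer than $\ell$ such points $p$, and serves at most a $1/\ell$ fraction of each. Moreover, $q$ is itself an input point, and so its own cost falls whenever something is opened nearby. We design a potential function that passes this saving to $p$.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation and states the problem. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:results} proves the two theorems. Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Let $P$ be a set of $n$ points with a rational metric $d$. For $C\subseteq P$, let $\NN_\ell(p,C)$ consist of the $\ell$ points of $C$ nearest to $p$, with ties broken in a fixed order. Let $d_\ell(p,C)$ be the distance from $p$ to the farthest of them. We write $x^+=\max\{x,0\}$. For $p,q\in P$, define
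\begin{gather*}
\rho_q=d_\ell(q,P),\qquad c(p,q)=d(p,q)+\rho_q,\qquad r(p,q)=\max\{d(p,q),\rho_p\},\\
\tau(p,q)=\bigl(\rho_q-r(p,q)\bigr)^+,\qquad u(p,q)=2r(p,q)+\tau(p,q),\qquad I_q=\{p:\tau(p,q)>0\}.
\end{gather*}
If $q$ is reinforced, then $p$ pays at most $c(p,q)$. If $q$ is one of the $\ell$ nearest centers of $p$ in any solution, then $p$ pays at least $r(p,q)$ in that solution.

\begin{observation}\label{obs:basic}
For all $p,p',q,q'\in P$:
\begin{enumerate}
\item[(A)] $\rho_p\le c(p,q)\le d(p,p')+c(p',q)$;
\item[(B)] $\tau(p,q)\le\rho_p\le r(p,q')$;
\item[(C)] $c(p,q)\le r(p,q)+\rho_q\le u(p,q)\le 3r(p,q)$;
\item[(D)] $|I_q|<\ell$.
\end{enumerate}
\end{observation}
\begin{proof}
Parts (A) and (B) follow from the triangle inequality and $|\rho_p-\rho_q|\le d(p,q)$. Part (C) follows from $\rho_q\le r(p,q)+\tau(p,q)$ and (B). For (D), every $p\in I_q$ has $d(p,q)<d_\ell(q,P)$.
\end{proof}

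\subsection{Problem Definitions}

\begin{problem}[Fault-tolerant $k$-median]
Given $P$ and integers $1\le\ell\le k\le n$, the problem $\mathrm{FTM}(P,k,\ell)$ asks for a set $C\subseteq P$ of $k$ points minimizing $\mu(P,C)=\sum_{p\in P}d_\ell(p,C)$.
\end{problem}

Let $C^*$ be an optimal solution, let $\sopt=\mu(P,C^*)$, and let $m=\lfloor k/\ell\rfloor$.

\begin{problem}[Reinforced $m$-median]
For $Q\subseteq P$, put $c(p,Q)=\min_{q\in Q}c(p,q)$, with $c(p,\emptyset)=\infty$. Find a set $Q$ of at most $m$ points minimizing $\cost(Q)=\sum_{p\in P}c(p,Q)$.
\end{problem}

Let $Q^*$ be an optimal solution to this second problem. The \emph{reinforcement} of $Q$ is $\bigcup_{q\in Q}\NN_\ell(q,P)$. It has at most $\ell|Q|$ points, and every set $C$ containing it satisfies $\mu(P,C)\le\cost(Q)$.

\section{Algorithms}\label{sec:alg}

Let $\eta\le 1/10$ be the reciprocal of an integer. It will be chosen proportional to $\eps$. Put $\delta=\eta^2$ and $s=\lceil 100\,\delta^{-2}\ln(1/\eta)\rceil$.

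\subsection{The fault-tolerant algorithm}

First, solve the linear program
\begin{equation}\label{eq:lp}
\min\sum_{p,q}r(p,q)x_{pq}\quad\text{subject to}\quad \sum_q x_{pq}=1,\quad 0\le x_{pq}\le y_q\le\frac1\ell,\quad \sum_q y_q\le\frac k\ell .
\end{equation}
Let $N=\ell n$, and round each $y_q$ up to a multiple of $1/N$. From now on, $y$ is the rounded vector. It satisfies $y_q\le1/\ell$ and $1\le\sum_q y_q\le(k+1)/\ell\le m+1$.

Next, run the procedure of Section~\ref{sec:round} independently $2n/\eta$ times. Among the resulting sets that have at most $m+s$ points, keep one of least cost. If there is none, take a single arbitrary point. Trim this set to at most $m$ points using Lemma~\ref{lem:trim}. Output its reinforcement, padded arbitrarily to $k$ points.

\subsection{The rounding procedure}\label{sec:round}

\paragraph{Tokens.}
Start with $Q=\emptyset$ and with $Ny_q$ \emph{loose} tokens at each point $q$. To \emph{open} a point is to put it in $Q$ and place $N$ new \emph{fixed} tokens on it. To \emph{delete} a point is to remove all its loose tokens. Fixed tokens are never removed, and no point leaves $Q$. A point is \emph{loose} while it has loose tokens. When a token is used in place of a point, as in $c(p,t)$ or $\rho_t$, we mean its location.

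In the current state, let $X_q$ consist of the $N$ tokens $t$ with the smallest $c(q,t)$. Ties are broken in favor of loose tokens at $q$, so $X_q$ contains all of those. Let $\beta_q$ be the maximum and $\Lambda_q$ the average of $c(q,t)$ over $t\in X_q$.

\paragraph{Cores.}
Let $F_p$ consist of the $N$ initial tokens $i$ with the smallest $r(p,i)$, and let $V_p$ be the average of $r(p,i)$ over $F_p$. We apply a standard filtering step, as in \cite{cgts}. Scan the points $q$ in order of increasing $V_q$, and select the set $\{v\in P: r(q,v)\le2V_q\}$ if it is disjoint from those selected earlier. A selected set is a \emph{core}, and $q$ is its \emph{head}. The sets $F_p$, the values $V_p$ and the cores never change. A core with head $q$ is \emph{isolated} in the current state if $\beta_q>6V_q/\eta$.

\paragraph{Moves.}
Let $W=N(1+4/\delta)$. Repeat the following until no point is loose, and then return $Q$.
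\begin{enumerate}
\item Divide the loose points into \emph{groups}, each with a \emph{list} of $N$ tokens. The loose points of an isolated core with head $q$ form one group, with list $X_q$. Every other loose point $v$ is a group by itself, with list $X_v$. Write $L_v$ for the list of the group containing $v$.
\item For each token $h$, consider the groups whose lists contain $h$, if there are any. If they hold at most $3W$ loose tokens in total, they form a single \emph{part}. Otherwise, \emph{split} them into parts that hold between $W$ and $3W$ loose tokens each, keeping every group whole. Each part defines a \emph{move} with \emph{source} $h$. The move opens the location of $h$ if $h$ is a loose token, and then deletes the points of the part.
\item Give a move weight $1+\delta$ if it would decrease the total number of tokens, and weight $1$ otherwise. Perform one move, chosen with probability proportional to its weight.
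\end{enumerate}
After a move, the location of its source is always in $Q$.

\begin{observation}\label{obs:list}
A group's list contains all its loose tokens. If $v$ is loose, and $h\in L_v$ and $t\notin L_v$ are current tokens, then
\begin{align}
c(p,h)&\le(1+\eta)\bigl(2d(p,v)+c(p,t)\bigr)\quad\text{for all }p\in P,\label{eq:list}\\
\min\{c(v,h),4\rho_v\}&\le c(v,t).\label{eq:list2}
\end{align}
\end{observation}
\begin{proof}
By Observation~\ref{obs:basic}(A), \eqref{eq:list} follows from $c(v,h)\le(1+\eta)c(v,t)$. Thus everything is clear when $L_v=X_v$. Suppose that $v$ is in an isolated core with head $q$. Then $d(q,v)\le2V_q$, $\rho_v\le4V_q$, and $c(q,v)\le6V_q<\beta_q$, so the tokens at $v$ are in $X_q$. Also, $c(v,t)\ge\beta_q-2V_q\ge4V_q/\eta\ge4\rho_v$. Finally, $c(v,h)\le\beta_q+2V_q\le c(v,t)+4V_q\le(1+\eta)c(v,t)$.
\end{proof}

A group therefore holds at most $N$ loose tokens, so the splitting can be done greedily. Each move deletes a point, so there are at most $n$ iterations. We will repeatedly use two facts about the moves available in a state. Every loose token is the source of at least one move. A loose point $v$ is deleted by exactly $N$ moves, one for each source in $L_v$.

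\section{Results and Analysis}\label{sec:results}

We first reduce the main theorem to three claims and a lemma. The principal claim, which bounds the expected cost, is proved in Section~\ref{sec:cost}. Section~\ref{sec:tight} gives the matching example.

\subsection{Analysis for fault-tolerant $k$-median}

\begin{theorem}\label{thm:main}
For every fixed $\eps>0$, there is a randomized polynomial time algorithm that, given any instance of $\mathrm{FTM}(P,k,\ell)$, returns a set $C\subseteq P$ of $k$ points such that $\mu(P,C)\le(3+\eps)\sopt$ with probability at least $1-e^{-n}$.
\end{theorem}

\subsubsection*{Proof of Theorem~\ref{thm:main}}

Let $V=\sum_pV_p$, and let $Q$ be the output of one run of the rounding procedure.

\begin{claim}\label{cl:opt}
$V\le\sopt$ and $\cost(Q^*)\le3\sopt$.
\end{claim}
\begin{claim}\label{cl:size}
$\Pr[\,|Q|>m+s\,]\le\eta$.
\end{claim}
\begin{claim}\label{cl:cost}
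$\Ex[\cost(Q)]\le(3+O(\eta))V$, where the hidden constant is absolute.
\end{claim}
\begin{lemma}\label{lem:trim}
Given a nonempty set $Q_0\subseteq P$ of at most $m+s$ points, one can compute in time $n^{O(s/\eta^2)}$ a set of at most $m$ points whose cost is at most $(1+\eta)\max\{\cost(Q_0),\cost(Q^*)\}$.
\end{lemma}

These statements imply the theorem. By Markov's inequality, $\cost(Q)$ exceeds $(1+2\eta)\Ex[\cost(Q)]$ with probability at most $1/(1+2\eta)\le1-3\eta/2$. So, with probability at least $\eta/2$, a run has at most $m+s$ points and cost at most $(3+O(\eta))\sopt$. All $2n/\eta$ runs fail with probability at most $e^{-n}$. If one succeeds, the trimmed set also has cost at most $(3+O(\eta))\sopt$, and this bounds $\mu(P,C)$.

\begin{proof}[Proof of Claim~\ref{cl:opt}]
Let $R_p=d_\ell(p,C^*)$, and note that $\rho_p\le R_p$. In \eqref{eq:lp}, give opening value $1/\ell$ to each point of $C^*$, and assign each $p$ equally to the points of $\NN_\ell(p,C^*)$. This is feasible and has value at most $\sum_pR_p=\sopt$. Since $y$ was rounded up, $V$ is at most the optimum of \eqref{eq:lp}.

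The second bound is a greedy packing argument, similar to one in \cite{kr}. Scan the points $q$ in order of increasing $R_q$, and select $q$ if $\NN_\ell(q,C^*)$ is disjoint from the corresponding sets of the points already selected. At most $m$ points are selected. For every $p$, some selected $q$ has $R_q\le R_p$ and $d(p,q)\le R_p+R_q$. Hence $c(p,q)\le3R_p$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:size}]
Let $M$ be the total number of tokens. A move changes $M$ by some $\Delta\in[-3W,N]$. In a given state, let $M^+$ and $M^-$ be the sums of $\Delta^+$ and $(-\Delta)^+$ over all moves. Each loose token is removed by exactly $N$ moves. It is also the source of exactly one move, unless its groups were split. Thus $M^+-M^-$ is at most $N$ times the number of moves that come from splitting. Each such move has $-\Delta\ge W-N=4N/\delta$, so $M^+\le(1+\delta/4)M^-$.

Let $\lambda=\delta/(24W)$. Then $|\lambda\Delta|\le\delta/8$, and $e^{\lambda\Delta}-1\le\lambda\Delta+(\delta/8)|\lambda\Delta|$. The weighted sum of $e^{\lambda\Delta}-1$ over all moves is therefore at most
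\[
\lambda M^-\bigl[(1+\delta/8)(1+\delta/4)-(1+\delta)(1-\delta/8)\bigr]\le0 .
\]
So $e^{\lambda M}$ is a supermartingale. Initially $M\le N(m+1)$, and at the end $M\ge N|Q|$. By Markov's inequality, $|Q|\le m+1+\ln(1/\eta)/(\lambda N)\le m+s$ with probability at least $1-\eta$.
\end{proof}

The reduction of Li and Svensson \cite{ls} calls an algorithm on many modified instances. We have only one solution, whose cost is bounded in terms of a different problem, so we adapt their argument.

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
Let $\gamma=\max\{\cost(Q_0),\cost(Q^*)\}$ and $\theta=\eta/8$. The metric $d'(q,q')=d(q,q')+|\rho_q-\rho_{q'}|$ satisfies
\[
|c(p,q)-c(p,q')|\le d'(q,q')\le c(p,q)+c(p,q').
\]
Starting from $Q_0$, and while more than $m$ points remain, remove the point whose removal increases the cost least. If every increase is at most $\eta\gamma/s$, the final set is good enough. Otherwise, let $A$ be the first set in this sequence for which every removal costs more than $\eta\gamma/s$. Then $|A|>m$ and $\cost(A)\le2\gamma$.

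For $a\in A$, let $l_a=d'(a,A\setminus\{a\})$. Assign each $p\in P$ to an $a\in A$ minimizing $c(p,a)$, and let $n_a$ be the number of points assigned to $a$. Removing $a$ costs at most $n_al_a$, so $n_al_a>\eta\gamma/s$. The balls $O_a=\{q:d'(a,q)\le\theta l_a\}$ are pairwise disjoint. Let $A_1$ be the set of those $a$ for which $O_a$ contains a point $q_a^*\in Q^*$. If $p$ is assigned to $a\notin A_1$, then $\theta l_a\le c(p,A)+c(p,Q^*)$. Thus $\sum_{a\in A\setminus A_1}n_al_a\le3\gamma/\theta$, which gives $|A\setminus A_1|\le24s/\eta^2$. The set $Z=Q^*\setminus\{q_a^*:a\in A_1\}$ has size at most $m-|A_1|<|A\setminus A_1|$.

We can therefore try all possibilities for $A$, $A_1$ and $Z$ within the stated time, and return the cheapest set of at most $m$ points that we find. Consider the correct choice. If $A_1$ is empty, then $Z=Q^*$. Otherwise, let $a(p)\in A_1$ minimize $c(p,a)$. For each $a\in A_1$, choose $q_a\in O_a$ to minimize
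\[
\sum_{p:\,a(p)=a}\min\{c(p,q_a),c(p,Z)\}.
\]
The set $Z\cup\{q_a:a\in A_1\}$ has at most $m$ points and costs at most $\sum_p\min\{c(p,q^*_{a(p)}),c(p,Z)\}$. For $a\in A_1\setminus\{a(p)\}$, both $l_a$ and $l_{a(p)}$ are at most $d'(a,a(p))\le2c(p,a)$. Hence
\[
c(p,q^*_{a(p)})\le(1+2\theta)c(p,a)\le\frac{1+2\theta}{1-2\theta}\,c(p,q_a^*)\le(1+\eta)c(p,q_a^*).
\]
So this set costs at most $(1+\eta)\cost(Q^*)$.
\end{proof}

\subsection{Analysis of the expected cost}\label{sec:cost}

We construct a potential $\Phi$ that starts at no more than $3V$ and ends at $\cost(Q)$. We first bound its change when all moves have equal weight, and then account for the weights.

\subsubsection{The potential}

In the current state, let $b_p=c(p,Q)$. Then $\rho_p\le b_p\le d(p,q)+b_q$ for all $p,q$. We write $b_p=B_p+g_p-D_p$, where
\[
B_p=\min\bigl\{\max\{b_p/2,\rho_p\},2\rho_p\bigr\},\qquad g_p=\max\{\rho_p,\,b_p/2,\,b_p-2\rho_p\},\qquad D_p=(2\rho_p-b_p)^+ .
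\]
When $p$ is understood, $r_i$, $\tau_i$ and $u_i$ abbreviate $r(p,i)$, $\tau(p,i)$ and $u(p,i)$. For $i\in F_p$, define
\begin{align*}
\phi_{p,i}&=\begin{cases}
b_p&\text{if $i$ has been removed},\\
\min\{b_p,\,3r_i\}&\text{if $i$ is loose and $\tau_i=0$},\\
\min\bigl\{b_p,\ 3r_i+\tau_i,\ 2r_i+\min\{b_p,3r_i+2\tau_i\}-B_i\bigr\}&\text{if $i$ is loose and $\tau_i>0$},
\end{cases}\\
\psi_{p,i}&=\begin{cases}
g_p&\text{if $i$ has been removed},\\
\min\{g_p,\ 3r_i+\tau_i-2\rho_p\}&\text{if $i$ is loose}.
\end{cases}
\end{align*}
Here $B_i$ belongs to the point at which $i$ is located. Put
\[
\Phi_p=\frac1N\sum_{i\in F_p}\phi_{p,i},\qquad
\Psi_p=B_p+\frac1N\sum_{i\in F_p}\psi_{p,i},\qquad
\Gamma_p=-D_p-\sum_{\text{loose }v\in I_p}y_v\bigl(\tau(v,p)-D_p\bigr)^+ .
\]
Finally, with $\omega_p=\ell y_p\in[0,1]$, let
\[
\Phi=\sum_{p\in P}\Bigl[(1-\omega_p)\Phi_p+\omega_p(\Psi_p+\Gamma_p)\Bigr].
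\]

Informally, $\Phi_p$ and $\Psi_p+\Gamma_p$ are two estimates of the final value of $b_p$. The first relies on savings made by other points. The second makes such savings available. The weights $\omega_p$ ensure that no saving is spent twice. Indeed, let $f_q=\sum_{p\in I_q}y_p$. Observation~\ref{obs:basic}(D) gives $f_q<1$ and
\begin{equation}\label{eq:load}
\sum_{p\in I_q}(1-\omega_p)\,y_q\le(\ell-\ell f_q)\,y_q=(1-f_q)\,\omega_q .
\end{equation}

\begin{lemma}\label{lem:ends}
Initially $\Phi\le3V$, and at the end $\Phi=\cost(Q)$.
\end{lemma}
\begin{proof}
At the end no token is loose, so $\Phi_p=\Psi_p+\Gamma_p=b_p$. Initially $b_p=\infty$, $B_p=2\rho_p$ and $D_p=0$. If $\tau_i>0$, then $\rho_i=r_i+\tau_i$. Hence $\phi_{p,i}=3r_i$ for all $i\in F_p$, and $\Phi_p=3V_p$. Since $F_p$ has at most $Ny_q$ tokens at $q$,
\[
\Psi_p+\Gamma_p\le3V_p+\sum_qy_q\bigl(\tau(p,q)-\tau(q,p)\bigr).
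\]
The last term cancels when we multiply by $\omega_p=\ell y_p$ and sum over $p$.
\end{proof}

\subsubsection{The change in the potential}

Fix a state that has a loose token. For a function $\Theta$ of the state, let $\Dr\Theta$ be the \emph{unweighted sum}, over all available moves, of the change in $\Theta$. Primes denote values after a move. Thus $b_p'=\min\{b_p,c(p,h)\}$ for a move with source $h$.

We need notation for the savings of a point $q$. A move with source $h$ decreases $B_q$ by
\[
H_q(h)=\bigl(B_q-\max\{c(q,h)/2,\rho_q\}\bigr)^+ .
\]
If $q$ is loose, let $U_q$ be the sum of these decreases over all moves that do \emph{not} delete $q$. Otherwise, let $U_q=0$. Also define
\[
G_q(t)=\bigl(\min\{2\rho_q-c(q,t),\ \rho_q-\rho_t\}-D_q\bigr)^+,\qquad
G_q=\sum_{\text{loose tokens }t}G_q(t),\qquad
A_p=\frac1N\sum_{\text{loose }i\in F_p}r(p,i).
\]

\begin{lemma}\label{lem:phi}
$\displaystyle\Dr\Phi_p\le5\eta NA_p+\sum_{q:\,p\in I_q}y_q(U_q+G_q)$.
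\end{lemma}
\begin{proof}
Write $b=b_p$ and $\phi_i=\phi_{p,i}$. Let $S=\{i\in F_p:\phi_i<b\}$, and let $a_i=\phi_i$ for $i\in S$. All tokens of $S$ are loose. If $b=\infty$, then $|S|=N$, and the terms below with a factor $N-|S|$ are omitted.

\emph{Discounted tokens.} Call $i\in S$ \emph{ordinary} if $a_i=3r_i+\tau_i$, and in this case put $\hat a_i=a_i$. Otherwise, call $i$ \emph{discounted}, and put $\hat a_i=\min\{b,3r_i+2\tau_i\}$. A discounted token has $\tau_i>0$ and $a_i=2r_i+\hat a_i-B_i<\hat a_i$. It follows that $B_i>2r_i\ge\rho_i$, and hence
\begin{equation}\label{eq:disc}
D_i=0\qquad\text{and}\qquad 2r_i<B_i\le b_i/2\le(r_i+b)/2 .
\end{equation}
We claim that $a_i\ge3r_i$. If $\hat a_i=3r_i+2\tau_i$, this follows from $B_i\le2\rho_i=2r_i+2\tau_i$. If $\hat a_i=b$, then \eqref{eq:disc} gives $b>3r_i$ and $a_i\ge(3r_i+b)/2$. So for both kinds of tokens,
\begin{equation}\label{eq:alow}
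a_i\ge3r_i\ge u_i .
\end{equation}

\emph{Net changes.} The \emph{net change} of $i\in F_p$ in a move with source $h$ is $\phi_i'-\phi_i$, except that we subtract $H_i(h)$ when $i$ is discounted and the move does not remove it. The subtracted amounts total $U_i$ for each discounted $i$. By the definition of $\phi_i$, the net change is at most
\begin{equation}\label{eq:net}
\begin{cases}
b'-b\le0&\text{if }i\notin S,\\
b'-a_i&\text{if $i\in S$ and the move removes $i$},\\
\min\{0,\,b'-\hat a_i\}&\text{if $i\in S$ and the move does not remove $i$}.
\end{cases}
\end{equation}
For a discounted token, the last line holds because $\phi_i'\le2r_i+\min\{b',\hat a_i\}-B_i+H_i(h)$.

We sum \eqref{eq:net} over the moves. Every $t\in S$ is the source of a move, and any such move has $b'\le u_t$. So a token $i\in F_p\setminus S$ contributes at most $\sum_{t\in S}(u_t-b)$.

Now take $i\in S$, and consider the $N$ moves that remove it. Those with a source $t\in S\cap L_i$ have $b'\le u_t$. The set $L_i\setminus S$ has $N-|S|+|S\setminus L_i|$ tokens, so we can match each $t\in S\setminus L_i$ to a distinct source in it. By \eqref{eq:list}, the source matched to $t$ gives $b'\le(1+\eta)(2r_i+u_t)$. For the $N-|S|$ unmatched sources we use $b'\le b$. Among the moves that do not remove $i$, we keep one with source $t$ for each $t\in S\setminus L_i$, and drop the other terms, which are nonpositive. Thus $i$ contributes at most
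\[
(N-|S|)(b-a_i)+\sum_{t\in S}\bigl(Z_{it}+\eta(2r_i+u_t)\bigr),
\]
where
\[
Z_{it}=\begin{cases}
u_t-a_i&\text{if }t\in L_i,\\
\min\{b,\,2r_i+u_t\}-a_i+\min\{0,\,u_t-\hat a_i\}&\text{if }t\notin L_i .
\end{cases}
\]
Over all $i\in F_p$, the terms with a factor $N-|S|$ add up to $(N-|S|)\sum_{i\in S}(u_i-a_i)$, which is nonpositive by \eqref{eq:alow}. Since $u_t\le3r_t$, the total net change is at most
\begin{equation}\label{eq:total}
5\eta N^2A_p+\sum_{i,t\in S}Z_{it}.
\end{equation}

\emph{Pairs.} Fix $i,t\in S$, and put
\[
x=u_t-u_i,\qquad \zeta_{it}=x+\max\bigl\{-r_i,\min\{x,r_t\}\bigr\}.
\]
Then $\zeta_{it}=-\zeta_{ti}$. We show that
\begin{equation}\label{eq:pair}
Z_{it}\le\zeta_{it}\ \text{ if $i$ is ordinary},\qquad Z_{it}\le\zeta_{it}+G_i(t)\ \text{ if $i$ is discounted}.
\end{equation}
By Observation~\ref{obs:basic}(B), $x+r_i+\tau_i=2r_t+\tau_t-r_i\le2r_t$. Therefore
\begin{equation}\label{eq:min}
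x+\min\{x,\,r_i+\tau_i\}\le x+\min\{x,r_t\}\le\zeta_{it}.
\end{equation}
There are three cases.
\begin{enumerate}
\item The token $i$ is ordinary, so $a_i=\hat a_i=u_i+r_i$. If $t\in L_i$, then $Z_{it}=x-r_i\le\zeta_{it}$. Otherwise, $Z_{it}\le x+r_i+\min\{0,x-r_i\}=x+\min\{x,r_i\}$, and \eqref{eq:min} applies.

\item The token $i$ is discounted, $t\notin L_i$, and $\hat a_i=3r_i+2\tau_i$. By \eqref{eq:alow},
\[
Z_{it}\le x+r_i+\tau_i+\min\{0,\,x-r_i-\tau_i\}=x+\min\{x,\,r_i+\tau_i\},
\]
and \eqref{eq:min} applies again.

\item The token $i$ is discounted, and either $t\in L_i$ or $\hat a_i=b$. In both cases $Z_{it}\le u_t-a_i\le x+\tau_i-r_i$. Next, $c(i,t)\le r_i+u_t$. We also have $\rho_i+\rho_t\le r_i+r_t+\rho_t\le r_i+u_t$, by Observation~\ref{obs:basic}(B) and (C). As $D_i=0$, these two inequalities give
\[
G_i(t)\ge(2\rho_i-r_i-u_t)^+=(\tau_i-r_i-x)^+ .
\]
Hence $Z_{it}-G_i(t)\le x+\min\{x,\tau_i-r_i\}\le x+\min\{x,0\}\le\zeta_{it}$.
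\end{enumerate}
This proves \eqref{eq:pair}. The terms $\zeta_{it}$ cancel in \eqref{eq:total}. Restoring the subtracted amounts, we get
\[
N\,\Dr\Phi_p\le5\eta N^2A_p+\sum_{\text{discounted }i}(U_i+G_i).
\]
A discounted token lies at a point $q$ with $p\in I_q$, and there are at most $Ny_q$ of them at $q$.
\end{proof}

\begin{lemma}\label{lem:psi}
$\Dr\Psi_p\le5\eta NA_p-U_p$.
\end{lemma}
\begin{proof}
We omit the index $p$ from $b,g,B,H,\rho$ and $\psi$. Let $a_i=3r_i+\tau_i$, and now let $S$ be the set of loose $i\in F_p$ with $a_i-2\rho<g$. We first show that
\begin{equation}\label{eq:psi}
\Dr\sum_{i\in F_p}\psi_i\le5\eta N^2A_p+N\sum_{t\in S}H(t).
\end{equation}

Suppose that $b\ge4\rho$, so that $g=b-2\rho$. For each move, put $b^*=g'+2\rho$. The change in $\psi_i$ satisfies \eqref{eq:net} with $\hat a_i=a_i$ and with $b^*$ in place of $b'$. We have $b^*\le\max\{b',4\rho\}\le b$. Since $2r_i+u_t\ge4\rho$, the bounds on $b'$ that were used for matched and unmatched sources hold for $b^*$ too. For a source $t\in S$, we have $u_t\ge2\rho$ and $B'=2\rho-H(t)$, so
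\[
b^*=\max\{b',2\rho\}-B'+2\rho\le u_t+H(t).
\]
The derivation of \eqref{eq:total} uses the bound $b'\le u_t$ once for each pair $(i,t)\in F_p\times S$. It therefore applies here with an additional term $N\sum_{t\in S}H(t)$, and with all tokens of $S$ ordinary. Now \eqref{eq:pair} gives \eqref{eq:psi}.

Suppose instead that $b<4\rho$. The value $\psi_i$ can increase only if $i\in S$ and the move is one of the $N$ that remove $i$. If $i\in S$, then $g>a_i-2\rho\ge\rho$, so $g=B=b/2$. Since $r_i\ge\rho$, each increase is at most
\[
b/2+2\rho-3r_i-\tau_i\le(b-u_i)/2\le H(i).
\]
So \eqref{eq:psi} holds in this case as well.

By \eqref{eq:psi}, $\Dr\Psi_p\le5\eta NA_p+\Dr B+\sum_{t\in S}H(t)$. If $p$ is not loose, the last two terms have a nonpositive sum, because every $t\in S$ is the source of a move. If $p$ is loose, then $\Dr B=-U_p-\sum_{h\in L_p}H(h)$. The value $H(t)$ is a nonnegative, nonincreasing function of $\min\{c(p,t),4\rho\}$. So \eqref{eq:list2} and $|S|\le|L_p|$ give $\sum_{t\in S}H(t)\le\sum_{h\in L_p}H(h)$.
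\end{proof}

\begin{lemma}\label{lem:gamma}
$\Dr\Gamma_q\le-(1-f_q)G_q$.
\end{lemma}
\begin{proof}
Let $J$ be the set of loose tokens located in $I_q$, so $|J|\le f_qN$. For $t\in J$, put $\kappa_t=(\tau(t,q)-D_q)^+$, and let $\kappa=\frac1N\sum_{t\in J}\kappa_t$. Then $\Gamma_q=-D_q-\kappa$.

View a move with source $t$ as an opening followed by deletions. The opening raises $D_q$ by $\Delta_t=(2\rho_q-c(q,t)-D_q)^+$, and lowers $\kappa$ by at most $\min\{f_q\Delta_t,\kappa\}$. It therefore lowers $\Gamma_q$ by at least
\begin{equation}\label{eq:gam}
\max\{(1-f_q)\Delta_t,\ \Delta_t-\kappa\}\ge0 .
\end{equation}
The deletions, summed over all moves, raise $\Gamma_q$ by at most $N\kappa=\sum_{t\in J}\kappa_t$.

Apply \eqref{eq:gam} to one move for each loose source $t$, using the first bound if $t\notin J$ and the second if $t\in J$. Since $\Delta_t\ge G_q(t)$ and $|J|\kappa\le f_q\sum_{t\in J}\kappa_t$,
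\[
-\Dr\Gamma_q\ge(1-f_q)\sum_{\text{loose }t\notin J}G_q(t)+\sum_{t\in J}\bigl(\Delta_t-(1+f_q)\kappa_t\bigr).
\]
For $t\in J$, the numbers $\rho_q-d(q,t)$ and $\rho_q-\rho_t$ have minimum $\tau(t,q)>0$ and sum $2\rho_q-c(q,t)$. Hence
\[
\Delta_t\ge\bigl(\rho_q-d(q,t)-D_q\bigr)^++\bigl(\rho_q-\rho_t-D_q\bigr)^+\ge\kappa_t+\max\{\kappa_t,G_q(t)\}.
\]
The last expression is at least $(1+f_q)\kappa_t+(1-f_q)G_q(t)$, which proves the lemma.
\end{proof}

Add the three lemmas with the weights that define $\Phi$. By \eqref{eq:load}, every $U_q$ and every $G_q$ gets a nonpositive coefficient. Thus
\begin{equation}\label{eq:drift}
\frac1N\Dr\Phi\le5\eta\sum_pA_p .
\end{equation}

\subsubsection{The effect of the weights}

Let $\Dr^+\Phi$ be the sum of $(\Phi'-\Phi)^+$ over all moves. Let $z_p$ be the fraction of the tokens of $F_p$ that are loose. For a loose token $i$, pair $L_i\setminus X_p$ with $X_p\setminus L_i$ and apply \eqref{eq:list}. This gives
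\begin{equation}\label{eq:avg}
\frac1N\sum_{h\in L_i}c(p,h)\le3r(p,i)+(1+\eta)\Lambda_p .
\end{equation}

\begin{lemma}\label{lem:plus}
$\displaystyle\frac1N\Dr^+\Phi\le\sum_p\Bigl(3A_p+2z_p\Lambda_p+\rho_p\sum_{\text{loose }v\in I_p}y_v\Bigr)$.
\end{lemma}
\begin{proof}
Again view a move with source $h$ as an opening followed by deletions. The opening raises $\Phi_p$ by at most $\sum_{q:\,p\in I_q}y_qH_q(h)$. It lowers $\Psi_q$ by at least $H_q(h)$, and by \eqref{eq:gam} it does not raise $\Gamma_q$. By \eqref{eq:load}, it does not raise $\Phi$.

After the opening, $g_p\le b_p\le c(p,h)$. All $\psi_{p,i}$ are nonnegative, and so are all $\phi_{p,i}$, because the proof of \eqref{eq:alow} is valid for any $Q$. So removing $i\in F_p$ raises each of $\Phi_p$ and $\Psi_p$ by at most $c(p,h)/N$. Deleting $v\in I_p$ raises $\Gamma_p$ by at most $y_v\rho_p$. Sum over the moves and use \eqref{eq:avg}.
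\end{proof}

For the rest of the analysis, run the procedure in continuous time, with a move of weight $w$ occurring at rate $w/N$. This does not change the distribution of the output. All integrals are over time, up to the end of the procedure unless stated otherwise. The process is a finite absorbing Markov chain. So the expected total change of a function of the state is the expected integral of its rate of change (Dynkin's formula).

Each loose point is deleted at rate at least $1$. From any state, it therefore stays loose for expected time at most $1$. In particular, $\Ex\int A_p\le V_p$, and from any state the expected remaining integral of $z_p$ is at most $1$.

The next lemma is the reason that an isolated core is deleted all at once.

\begin{lemma}\label{lem:core}
$\Ex\int z_p\Lambda_p=O(V_p/\eta)$ for every $p\in P$.
\end{lemma}
\begin{proof}
By the choice of the cores, some head $q$ has $V_q\le V_p$ and $d(p,q)\le4V_p$. Hence $\Lambda_p\le4V_p+\Lambda_q$, and it suffices to show that $\Ex\int z_p\Lambda_q=O(V_q/\eta)$. By Markov's inequality, at least half of the tokens of $F_q$ lie in the core of $q$. Let $T$ be the first time at which this core is not isolated or has no loose token. Before $T$, its loose points form one group, with list $X_q$.

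\emph{Before $T$.} Let $Y$ be the average over $t\in F_q$ of $c(q,t)$ if $t$ is loose, and of $b_q$ if $t$ has been removed. Initially $Y\le3V_q$. We always have $\Lambda_q\le Y$, since the removed tokens can be replaced by fixed tokens at the point of $Q$ that attains $b_q$.

Consider the quantity that equals $Y$ before $T$ and is zero from $T$ on. The moves that delete the core have total rate at least $1$, and each changes this quantity by $-Y$. Any other move, with source $h$, raises it by at most $c(q,h)/N$ for each token of $F_q$ that it removes. At most $N/2$ tokens of $F_q$ are outside the core. By \eqref{eq:avg}, the rate of change is at most
\[
-Y+(1+\delta)\Bigl(3A_q+\frac{1+\eta}2\Lambda_q\Bigr)\le-\frac Y3+4A_q .
\]
It follows that $\Ex\int_0^T\Lambda_q\le\Ex\int_0^TY\le3(3V_q+4V_q)=21V_q$.

\emph{At $T$.} Let $\beta$ be the value of $\beta_q$ at time $T$. Either $\beta\le6V_q/\eta$, or the core has just been deleted by a move with some source $h$, in which case $\beta\le c(q,h)$. Before $T$, there is one such move for each $h\in X_q$, and its rate is at most $(1+\delta)/N$. Therefore
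\[
\Ex[\beta]\le6V_q/\eta+(1+\delta)\,\Ex\int_0^T\Lambda_q=O(V_q/\eta).
\]

\emph{After $T$.} Let $X$ be the set $X_q$ at time $T$. While all tokens of $X$ are present, $\beta_q\le\beta$. Consider the first move that removes some $i\in X$, and let $h\in L_i$ be its source. If $h\in X$, then $c(q,h)\le\beta$. Otherwise, there is a token $t\in X\setminus L_i$, and \eqref{eq:list} gives $c(q,h)\le3(1+\eta)\beta\le4\beta$. From then on, the location of $h$ holds at least $N$ fixed tokens. So $\Lambda_q\le\beta_q\le4\beta$ at all times after $T$. Conditioning on the state at time $T$, the expected integral of $z_p\Lambda_q$ after $T$ is at most $4\Ex[\beta]$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:cost}]
All weights lie in $[1,1+\delta]$, so the rate of change of $\Phi$ is at most $(\Dr\Phi+\delta\,\Dr^+\Phi)/N$. For each $p$, the last term in Lemma~\ref{lem:plus} has expected integral at most $f_p\rho_p\le V_p$. Now \eqref{eq:drift} and Lemmas~\ref{lem:ends}, \ref{lem:plus} and \ref{lem:core} give
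\[
\Ex[\cost(Q)]\le3V+5\eta V+\delta\cdot O(V/\eta)=(3+O(\eta))V .\qedhere
\]
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\subsection{A matching lower bound for reinforcement}\label{sec:tight}

Both the algorithm of \cite{kr} and ours reinforce at most $m$ points and pad the result arbitrarily. No algorithm of this form can guarantee a ratio below $3$, whatever its running time.

\begin{theorem}\label{thm:tight}
For every $\eps>0$, there is an instance in which the reinforcement $C$ of any nonempty set of at most $m$ points has $\mu(P,C)\ge(3-\eps)\sopt$. Each such $C$ can be padded to $k$ points so that this inequality still holds.
\end{theorem}
\begin{proof}
Let $\ell$ be large and let $k=2\ell-1$, so that $m=1$. We use the shortest path metric of the following graph. There are $k$ \emph{hubs}. Each hub has $\ell$ private \emph{leaves}, attached by edges of length $1-1/\ell$. For each set of $\ell$ hubs, there are $w$ \emph{bulk} points, each joined to those hubs by unit edges. Finally, $2\ell$ \emph{remote} points are attached to one hub by edges of length $4$.

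Let $\nu=w\binom{k}{\ell}$ be the number of bulk points. Opening the hubs shows that $\sopt\le\nu+O(\ell^2)$. Let $C=\NN_\ell(q,P)$. Since $|C|=\ell$, every point pays its distance to the farthest point of $C$.

If $q$ is remote, every bulk point pays at least $5$. If $q$ is a hub or a leaf, then $C$ contains a leaf. An $\ell/k$ fraction of the bulk points are at distance $2-1/\ell$ from this leaf, and the others are at distance $4-1/\ell$. If $q$ is a bulk point, then $C$ contains $\ell-1$ hubs. All but an $\ell/\binom k\ell$ fraction of the bulk points are at distance $3$ from one of them.

In every case, the bulk points pay at least $3-O(1/\ell)$ on average, even if each payment is capped at $5$. Padding with remote points does not change the capped payments. It remains to take $\ell$, and then $w$, sufficiently large.
\end{proof}

\section{Conclusions}\label{sec:concl}

Reinforcing a suitable set of $\lfloor k/\ell\rfloor$ points approximates fault-tolerant $k$-median within $3+\eps$. Such a set can be found in randomized polynomial time, and the constant $3$ is optimal for this method. Several questions remain.
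\begin{itemize}
\item Can a polynomial time algorithm achieve a ratio below $3$? By Theorem~\ref{thm:tight}, it would have to do more than reinforce and pad arbitrarily.
\item Our running time is $n^{O(\eps^{-6}\log(1/\eps))}$, because of the trimming step. Can a fast or deterministic algorithm approach the same ratio?
\item Inequality \eqref{eq:load} and the potential rely on every candidate center being an input point of unit weight. Is $3+\eps$ achievable when the points have weights, or when the centers come from a separate set?
\end{itemize}

\end{document}
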